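\documentclass[5p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newcommand{\OO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\journal{arxiv.org}

\begin{document}

\begin{frontmatter}

\title{Exact Dominant Resource Fairness for Indivisible Tasks in Linear Time on a Word RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dominant Resource Fairness (DRF) allocates indivisible tasks one at a time, always to the user with the least dominant share, and stops at the first task that does not fit. This takes pseudo-polynomial time. Precomputed Dominant Resource Fairness (PDRF) needs only $\OO(mn)$ arithmetic operations for $n$ users and $m$ resources, but it approximates the allocation, and its additive error is unbounded. We show that the error can be removed altogether. For integer capacities and demands, and a fixed priority order for ties, we compute the DRF allocation exactly in deterministic $\OO(mn)$ time, on a word RAM whose words hold the input numbers. This running time is optimal, and it also covers weights, task limits and tasks that are already running. If the loop passes over blocked users and continues until no task fits, we compute its outcome exactly in $\OO(mn^2)$ time. We also reduce the Orthogonal Vectors problem to approximating this second allocation, with a single resource and numbers whose length is polynomial in the dimension of the vectors.
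\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{introduction}

Dominant Resource Fairness (DRF) \cite{ghodsi} divides a pool of several resources among users who need them in different proportions. Each user describes her task by a demand vector. The largest fraction of a resource that one task of user $i$ occupies is her per-task dominant share, $ds_i$. The scheduler repeatedly gives one task to the user whose accumulated dominant share is least, and stops when the selected task does not fit.

The number of iterations equals the number of allocated tasks, which can be exponential in the length of the input. Metin \cite{pdrf} proposed Precomputed Dominant Resource Fairness (PDRF) to avoid the loop. For $n$ users and $m$ resources, PDRF uses $\OO(mn)$ arithmetic operations. The main theorem of \cite{pdrf} compares its task counts $p_i$ with the DRF task counts $g_i$:
\begin{equation}
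\label{eq:old}
-1 \leq p_i-g_i \leq \ceil*{\frac{ds^*}{ds_i}}-1,
\qquad ds^*=\max_i ds_i .
\end{equation}
The same study shows that the right-hand side cannot be replaced by a constant, even for two users. A scheduler has thus had to choose between linear time and the actual DRF allocation.

We show that it can have both. Our algorithm, Exact Precomputed DRF (XPDRF), replaces \eqref{eq:old} by
\[
\boxed{p_i=g_i \ \text{ for every user } i, \quad \text{in } \OO(mn) \text{ time.}}
\]
We assume that capacities and demands are integers, and that ties are broken by a fixed priority order on the users. Time is measured on a word RAM whose words hold the input numbers, and every intermediate value occupies a constant number of words. The algorithm is deterministic, and no deterministic algorithm with bounded additive error is asymptotically faster. If only arithmetic, floor and comparisons are allowed, XPDRF takes $\OO(mn+n\log n)$ operations.

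We then consider the resources that remain when DRF stops. Continuing the loop with the users whose tasks still fit gives a Pareto efficient allocation, which we compute exactly in $\OO(mn^2)$ time. An obstacle to a large improvement is that, with one resource of capacity $r$, even estimating one user's task count within $r^{1-\varepsilon}$ suffices to solve the Orthogonal Vectors problem.

Section \ref{related} surveys earlier work, and Section \ref{models} recalls DRF and PDRF. Section \ref{levels} describes the structure of the loop that we exploit, and Section \ref{algorithm} gives the algorithm. Its exactness is proved in Section \ref{mathematics} and its running time in Section \ref{complexity}. Section \ref{remaining} treats the remaining resources. Section \ref{discussion} discusses extensions and limitations, and Section \ref{conclusion} concludes.

\section{Related Work}
\label{related}

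DRF and its task-by-task implementation are due to Ghodsi and colleagues \cite{ghodsi}. Parkes, Procaccia and Shah \cite{parkes} extend the divisible model to weights and zero demands, and propose the iterative Sequential Min-max rule for indivisible tasks. For divisible tasks, Gutman and Nisan \cite{gutman} give a polynomial algorithm for a general class of fairness notions. Li and colleagues give algorithms linear in the number of users for divisible models with task limits \cite{libounded} and with arrivals \cite{lidynamic}.

For indivisible tasks, the closest work is PDRF \cite{pdrf}. That study also offers a correction step, at a total cost of $\OO(mn+n\log n)$, which reduces the observed error but does not remove it. A later study \cite{ddrf} treats arrivals and departures. Its exact scheduler is pseudo-polynomial, and its precomputed scheduler is approximate. It also describes the DRF allocation as the longest feasible prefix of a fixed sequence, a description we adopt. Plain bisection along this sequence is exact, but costs $\OO(mn\log R)$ for input numbers up to $R$.

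The closest algorithmic result comes from apportionment. Cheng and Eppstein \cite{cheng} select the element of a given rank in a union of $n$ arithmetic progressions in $\OO(n)$ time; see also Reitzig and Wild \cite{reitzig}. In our terms, this is the case of one resource with every task of size one. They solve a continuous relaxation, which misses the answer by $\OO(n)$ positions, and correct it with median computations. With unequal task sizes the relaxation can miss by arbitrarily many positions, as the example of \cite{pdrf} shows, so this argument does not apply. We borrow from \cite{cheng} the treatment of the starting points of the progressions by medians, and the aggregation of many progressions into one linear function.

Our other tools are linear-time selection \cite{blum}, the prune-and-search method \cite{megiddo}, and the median search for the break item of a knapsack \cite{balas}. Refining an estimate only until a comparison is decided is familiar from adaptive geometric predicates \cite{shewchuk}. The new ingredient is the way the refinement is paid for. Whenever an estimate is inconclusive, it locates the stopping point so closely that the user being refined has only a constant number of undecided tasks.

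\section{Related Models}
\label{models}

\subsection{Dominant Resource Fairness}

Let $r=\langle r_1,\dots,r_m\rangle$ be a vector of positive integer capacities. User $i$ has a nonzero demand vector $d_i=\langle d_{i1},\dots,d_{im}\rangle$ of nonnegative integers, and $ds_i=\max_j d_{ij}/r_j$. Vectors are compared coordinatewise, so $v\not\leq r$ means that $v_j>r_j$ for some $j$.

Starting from $g=0$, DRF selects a user minimising $g_i\,ds_i$. If her task fits in the unused capacity, $g_i$ increases by one. Otherwise DRF stops. This is the stopping rule analysed in \cite{pdrf}.

Ties are broken by a fixed strict order on the users, in which two users can be compared in constant time. The order used in \cite{ddrf}, larger $ds_i$ first and then smaller index, is an example.

\subsection{Precomputed Dominant Resource Fairness}

PDRF finds the common dominant share at which divisible tasks would exhaust a resource, and rounds down:
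\[
\lambda=\min_{j:\,\sum_i d_{ij}>0}\frac{r_j}{\sum_i d_{ij}/ds_i},
\qquad p_i=\floor*{\frac{\lambda}{ds_i}}.
\]
The example of \cite{pdrf} has $r=\langle Z,2Z-1\rangle$ for an even $Z\geq4$, and users A and B with demands $\langle1,1\rangle$ and $\langle1,Z\rangle$. DRF stops at the second task of B, having given $Z/2+1$ tasks to A. PDRF gives A about $2Z/3$ tasks.

\section{Level Structure of the DRF Main Loop}
\label{levels}

A user who holds $k$ tasks competes for the next one with the value $k\,ds_i$. The DRF loop therefore merges $n$ arithmetic progressions. It is convenient to let these progressions have arbitrary steps and endpoints.

A \emph{filling instance} consists of nonnegative integer capacities $r$ and, for each user $i$, a demand vector $d_i$ as above, a rational \emph{step} $s_i>0$, and integers $0\leq\ell_i\leq u_i$. For each integer $k$ with $\ell_i\leq k\leq u_i$ there is a \emph{request} $(i,k)$, of \emph{level} $ks_i$ and \emph{size} $d_i$. Requests are ordered by level, and then by the priority of their users. The \emph{outcome} lists how many requests of each user lie in the longest prefix whose total size is at most $r$.

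The DRF allocation is the outcome for
\begin{equation}
\label{eq:drf}
s_i=ds_i,\qquad \ell_i=0,\qquad u_i=\max_j r_j .
\end{equation}
The upper limit has no effect, because $u_i+1$ tasks of one user never fit.

Let $R\geq2$ bound all integers in the instance, including the numerators and denominators of the steps. Dividing every step by $2R^2$ preserves the order of the requests. Until the end of Section \ref{complexity} we assume that this has been done, so that $s_i\leq1$ and all levels lie in $[0,1)$.

The number of requests of user $i$ with level at most $t$ is
\[
N_i(t)=\min\bigl\{u_i-\ell_i+1,\ \max\{0,\floor{t/s_i}-\ell_i+1\}\bigr\}.
\]
The \emph{load} at level $t$ is $L(t)=\sum_i N_i(t)\,d_i$. If $L(1)\leq r$, every request is granted. Otherwise, let $h$ be the level of the first request that does not fit. We call it the \emph{critical level}. It satisfies
\begin{equation}
\label{eq:critical}
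L(t)\leq r \iff t<h .
\end{equation}

The following observation motivates the algorithm. Replacing some of the staircases $N_i$ by straight lines moves the critical level by about the largest step \emph{among the users replaced}. PDRF replaces all of them, which is why $ds^*$ appears in \eqref{eq:old}. In the example above, treating B exactly and A linearly already gives the correct level.

We may therefore restore the staircases in decreasing order of step, while narrowing an interval that contains $h$. By the time a user is restored, the interval should be only a few of her steps long. The difficulty is to narrow the interval without evaluating the whole load, since a single such evaluation already takes $\Theta(mn)$ time.

\section{Exact Precomputed Dominant Resource Fairness}
\label{algorithm}

For each user, XPDRF precomputes an integer \emph{rate vector} $A_i$ and a \emph{scale} $\sigma_i$, which is an integral power of two:
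\[
A_{ij}=\floor*{\frac{d_{ij}}{s_i}},\qquad 4s_i\leq\sigma_i<8s_i .
\]
Rounding the rates prevents their sums from acquiring long denominators.

The algorithm maintains a \emph{window} $(a,b)$ with $a<h\leq b$. Each user is in one of four states.
\begin{itemize}
\item A \emph{fresh} user has her first or last level in the window. Those of the two levels that lie in it are her \emph{marks}.
\item A \emph{fluid} user has a progression that spans the window. She is represented by a linear function.
\item An \emph{opened} user was fluid earlier. Her marks are all her levels in the window.
\item A \emph{settled} user has no level in the window.
\end{itemize}
Fresh and opened users are called \emph{explicit}. The other users are summarised by two vectors,
\begin{equation}
\label{eq:CT}
C=\sum_{i\text{ settled}}N_i(a)\,d_i-\sum_{i\text{ fluid}}\ell_i d_i,
\qquad
T=\sum_{i\text{ fluid}}A_i .
\end{equation}
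Let $\sigma$ be the largest scale of a fluid user, or $0$ if there is none. The load is estimated by
\[
F(t)=C+tT+\sum_{i\text{ explicit}}N_i(t)\,d_i .
\]
Both $\sigma$ and $F$ always refer to the current states of the users.

The operation \textsc{Open} takes a fluid user $i$ with $\sigma_i=\sigma$ and makes her opened. It adds $\ell_i d_i$ to $C$ and subtracts $A_i$ from $T$. A stored value $F(x)$ is updated by adding $(N_i(x)+\ell_i)d_i-xA_i$.

\begin{algorithm}[t]
\caption{Finding the critical level, given $L(1)\not\leq r$}
\label{pseudocode}
\begin{algorithmic}[1]
\State $(a,b)\gets(-1,1)$; $C\gets0$; $T\gets0$
\State make each user $i$ fresh, with marks $\ell_i s_i$ and $u_i s_i$
\While{some user is not settled}
  \If{there is a mark} \Comment{probe}
    \State $x\gets$ median of the multiset of marks; $\delta\gets2$
    \While{$F(x)\leq r$ and $F(x)+\sigma T\not\leq r$} \label{line:inner}
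      \State $\delta\gets\sigma$; \textsc{Open}
    \EndWhile
    \If{$F(x)\leq r$}
      \State $a\gets x$; $b\gets\min\{b,x+\delta\}$
    \Else
      \State $b\gets x$; $a\gets\max\{a,x-\delta\}$
    \EndIf
  \Else \Comment{jump}
    \State $z\gets\min_{j:\,T_j>0}\,(r_j-C_j)/T_j$ \label{line:z}
    \State $b\gets\min\{b,z\}$; $a\gets\max\{a,b-\sigma\}$; \textsc{Open}
  \EndIf
  \For{each user opened in this iteration}
    \State mark all her levels in $(a,b)$
  \EndFor
  \State delete all marks outside $(a,b)$
  \For{each explicit user $i$ without marks}
    \If{$i$ is fresh, $\ell_i s_i\leq a$ and $b\leq u_i s_i$}
      \State make $i$ fluid; $C\gets C-\ell_i d_i$; $T\gets T+A_i$
    \Else
      \State make $i$ settled; $C\gets C+N_i(a)\,d_i$
    \EndIf
  \EndFor
\EndWhile
\State \Return $b$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{pseudocode} finds $h$ with two kinds of iteration. A \emph{probe} compares $h$ with the median mark, and opens users only while the comparison is undecided. A \emph{jump} is made when no marks remain, and applies the PDRF formula to the fluid users.

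It remains to resolve the ties at level $h$. XPDRF grants all requests of level below $h$, and lets $I$ be the set of users with a request at level $h$. While $I$ is nonempty, it selects the set $I'$ of the $\ceil{|I|/2}$ members of highest priority.
\begin{itemize}
\item If one task for each member of $I'$ fits in the unused capacity, these tasks are granted and $I$ becomes $I\setminus I'$.
\item Otherwise, $I$ becomes $I'$ without its member of lowest priority.
\end{itemize}

\section{Mathematical Model and Exactness of XPDRF}
\label{mathematics}

\subsection{Mathematical Model of XPDRF}

We shall show that the following conditions hold between iterations of the outer loop.
\begin{itemize}
\item[(I1)] $-1\leq a<h\leq b\leq1$.
\item[(I2)] No settled user has a level in $(a,b)$.
\item[(I3)] Every fluid user satisfies $\ell_i s_i\leq a$ and $b\leq u_i s_i$.
\item[(I4)] The stored vectors $C$ and $T$ satisfy \eqref{eq:CT}.
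\item[(I5)] The marks are as described in Section \ref{algorithm}, and every explicit user has at least one.
\end{itemize}
Conditions (I1)--(I4) are preserved by \textsc{Open}. They are also preserved when the window shrinks subject to (I1), because $N_i$ is constant on $[a,b)$ for a settled user.

\subsection{Bounds for the Estimated Load}

\begin{lemma}
\label{lem:single}
For every user $i$ and every $t\in[0,1]$,
\[
tA_i\leq\bigl(\floor{t/s_i}+1\bigr)\,d_i\leq(t+\sigma_i)A_i .
\]
\end{lemma}

\begin{proof}
Fix a resource $j$. If $d_{ij}=0$, all three terms vanish. Otherwise put $y=d_{ij}/s_i\geq1$, so that $\max\{y-1,y/2\}\leq A_{ij}\leq y$. The middle term lies between $ty$ and $ty+d_{ij}$, which gives the lower bound. Since $t\leq1\leq d_{ij}$,
\[
ty+d_{ij}\leq tA_{ij}+2d_{ij}=tA_{ij}+2s_i y\leq(t+4s_i)A_{ij}.
\]
The upper bound follows from $4s_i\leq\sigma_i$.
\end{proof}

\begin{lemma}
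\label{lem:sandwich}
Assume (I1)--(I4). For $a<t\leq t'<b$,
\begin{gather}
F(t)\leq L(t)\leq F(t)+\sigma T, \label{eq:sandwich}\\
F(t')\geq F(t)+(t'-t)T. \label{eq:slope}
\end{gather}
\end{lemma}

\begin{proof}
Settled and explicit users contribute equally to $F(t)$ and $L(t)$. For a fluid user, (I1) and (I3) give $t\in[0,1]$ and $N_i(t)=\floor{t/s_i}+1-\ell_i$. Her contribution to $F(t)$ is $tA_i-\ell_i d_i$. By Lemma \ref{lem:single}, her contribution to $L(t)-F(t)$ lies between $0$ and $\sigma A_i$. Summing gives \eqref{eq:sandwich}. Inequality \eqref{eq:slope} holds because each $N_i$ is nondecreasing.
\end{proof}

\subsection{Bounds for the Critical Level}

The same vector $T$ bounds the error of $F$ in \eqref{eq:sandwich} and its growth in \eqref{eq:slope}. An inconclusive estimate is therefore informative about $h$.

\begin{lemma}
\label{lem:probe}
Assume (I1)--(I4), and let $x\in(a,b)$.
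\begin{enumerate}
\item[(i)] If $F(x)\not\leq r$, then $h\leq x$.
\item[(ii)] If $F(x)+\sigma T\leq r$, then $h>x$.
\item[(iii)] In the remaining case, a fluid user exists, and
\[
x-\sigma<h\leq x+\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:critical} and \eqref{eq:sandwich}. In case (iii), $F(x)\leq r$ and $F(x)+\sigma T\not\leq r$. Hence $\sigma>0$ and a fluid user exists.

If $x+\sigma\geq b$, the upper bound follows from (I1). Otherwise Lemma \ref{lem:sandwich} gives
\[
L(x+\sigma)\geq F(x+\sigma)\geq F(x)+\sigma T,
\]
so $L(x+\sigma)\not\leq r$ and $h\leq x+\sigma$.

If $x-\sigma\leq a$, the lower bound follows from (I1). Otherwise
\[
L(x-\sigma)\leq F(x-\sigma)+\sigma T\leq F(x)\leq r,
\]
so $x-\sigma<h$.
\end{proof}

\begin{lemma}
\label{lem:jump}
Assume (I1)--(I4), that no user is explicit, and that some user is fluid. Then $z$ in line \ref{line:z} is well defined, and $y=\min\{b,z\}$ satisfies $y-\sigma<h\leq y$.
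\end{lemma}

\begin{proof}
Since $A_i\geq d_i\neq0$, we have $T\neq0$, so $z$ is defined. Here $F(t)=C+tT$.

Suppose that $h>z$, and choose $t$ with $\max\{a,z\}<t<h$. Then $L(t)\geq C+tT$ exceeds $r$ in a coordinate attaining $z$, contrary to \eqref{eq:critical}. Thus $h\leq y$.

If $h=b$, then $h\geq y>y-\sigma$. If $h<b$, then \eqref{eq:critical} and \eqref{eq:sandwich} give a resource $j$ with
\[
r_j<L_j(h)\leq C_j+(h+\sigma)T_j .
\]
If $T_j$ were zero, then $L_j(t)\geq C_j>r_j$ would hold for $a<t<h$, again contrary to \eqref{eq:critical}. So $T_j>0$, and $h+\sigma>(r_j-C_j)/T_j\geq y$.
\end{proof}

\subsection{Exactness Theorem}

\begin{theorem}
\label{thm:exact}
XPDRF terminates and returns the outcome of every filling instance. It creates at most $10n$ marks in total. In particular, on the instance \eqref{eq:drf}, its task counts equal those of DRF.
\end{theorem}

\begin{proof}
The case $L(1)\leq r$ is immediate, so assume $L(1)\not\leq r$. Conditions (I1)--(I5) hold initially. Assume that they hold at the start of an iteration.

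\emph{The window.} In a probe, the window is unchanged during the inner loop, so Lemma \ref{lem:probe} applies at each test in line \ref{line:inner}. The loop continues exactly in case (iii). Thus \textsc{Open} is always possible, and the loop ends. At that point
\[
x-\delta<h\leq x+\delta .
\]
This follows from the last application of (iii) if a user was opened, and from $\delta=2$ otherwise. Parts (i) and (ii) show that the algorithm keeps the correct side of $x$. Hence (I1) is preserved, and the new window has length at most $\delta$.

In a jump there is no explicit user, by (I5), and so there is a fluid user. Lemma \ref{lem:jump} shows that (I1) is preserved. The new window has length at most the scale of the user who is then opened.

\emph{The states.} An opened user without marks has no level in the window, and is correctly settled. A fresh user without marks has both ends of her progression outside the window. If they lie on opposite sides, she satisfies (I3) and becomes fluid. Otherwise she has no level in the window and becomes settled. The updates of $C$ and $T$ agree with \eqref{eq:CT}. All five conditions are thus restored.

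\emph{The marks.} Within a probe, users are opened in nonincreasing order of scale, so $\delta\leq\sigma_i$ for each of them. In both kinds of iteration, a newly opened user therefore satisfies
\[
b-a\leq\sigma_i<8s_i
\]
for the new window, and receives at most eight marks. An opened user never becomes fluid again. Together with the two initial marks, each user receives at most ten marks during the whole execution.

\emph{Termination.} Each probe deletes at least the mark $x$, and each jump opens a user, so the outer loop ends. All users are then settled, and no level lies in $(a,b)$. Since $h$ is a level in $(a,b]$, we have $h=b$.

\emph{Ties.} The longest feasible prefix contains all requests of level below $h$ and none of level above $h$. Each user has at most one request at level $h$. If the tasks of $I'$ fit, they all belong to the prefix. If they do not, the last of them and all later requests lie outside it. Each step of the tie procedure is therefore correct, and each step shrinks $I$.
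\end{proof}

\section{Complexity Analysis of XPDRF}
\label{complexity}

We use a word RAM with words of $\Omega(\log(mnR))$ bits. Its constant-time instructions are integer arithmetic including division, comparisons, shifts, bitwise operations, and finding the most significant set bit. The last can be simulated in constant time by the others, given constants that depend only on the word length \cite{fredman}.

\subsection{Running Time}

\begin{theorem}
\label{thm:time}
On this word RAM, XPDRF solves every filling instance in deterministic $\OO(mn)$ time, using integers of $\OO(\log(nR))$ bits. It can also be implemented with $\OO(mn+n\log n)$ arithmetic operations, floors and comparisons, without bit operations.
\end{theorem}

\begin{proof}
Computing the dominant shares, the rate vectors and $L(1)$ takes $\OO(mn)$ operations. Each scale is found in constant time from the leading bits of the numerator and denominator of $s_i$.

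\emph{The iterations.} Consider an iteration that starts with $\mu$ marks and opens $o$ users; note that $\mu+o\geq1$. By (I5), it starts with at most $\mu$ explicit users. A probe finds the median in $\OO(\mu)$ operations \cite{blum} and evaluates $F(x)$ in $\OO(m\mu)$. Each opening, each test in line \ref{line:inner}, each computation of $z$ and each change of state takes $\OO(m)$. Apart from maintaining $\sigma$, the iteration therefore costs $\OO(m(\mu+o))$.

A probe deletes either all marks at most $x$ or all marks at least $x$, and so deletes at least $\mu/2$ marks. A jump has $\mu=0$. By Theorem \ref{thm:exact}, and because no user is opened twice, the sums over all iterations satisfy
\[
\sum\mu\leq20n,\qquad \sum o\leq n .
\]
The total cost is $\OO(mn)$. Each step of the tie procedure costs $\OO(m|I|)$ and at least halves $|I|$, so it also costs $\OO(mn)$.

\emph{The largest scale.} The fluid users form a priority queue, with at most $n$ insertions and $n$ extractions. Since $1/(2R^3)\leq s_i\leq1$, the exponents of the scales lie in a range of $\OO(\log R)$ integers. We keep one stack of users for each exponent. A bit mask, occupying a constant number of words, records which stacks are nonempty, and its leading bit gives $\sigma$. A stack is read only when its bit is set, so the stacks need no initialisation. Every queue operation takes constant time.

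\emph{The numbers.} The integer vectors $C$ and $T$ satisfy $|C_j|\leq nR(R+1)$ and $T_j\leq2nR^4$. Every probe point $x$ is a level, and $F(x)$ is stored over the denominator of $x$. The endpoint $b$ is always $1$, a level, a level plus a scale, or a quotient from line \ref{line:z}. The endpoint $a$ is $-1$, a level, or a number of one of these four forms minus a scale. All values are thus fractions with $\OO(\log(nR))$ bits, and each operation on them takes constant time.

\emph{Without bit operations.} Section \ref{mathematics} uses only the inequalities $4s_i\leq\sigma_i<8s_i$. We may therefore take $\sigma_i=4s_i$ and keep the fluid users in a binary heap, at an additional cost of $\OO(n\log n)$.
\end{proof}

\subsection{Optimality}

Let every demand be $1$ and every capacity be $nG$, for a positive integer $G$. DRF gives $G$ tasks to each user. If a single entry $d_{ij}$ is changed to $nG$, user $i$ receives at most one task. A deterministic algorithm with additive error below $(G-1)/2$ must distinguish the first instance from each of these modifications, and so must read all $mn$ demands.

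As $G$ is arbitrary, $\Omega(mn)$ time is necessary for any constant additive error, and in particular for exact computation.

\section{An Exact Method for Allocating Remaining Resources}
\label{remaining}

When DRF stops, the tasks of other users may still fit. The \emph{completed outcome} of a filling instance is obtained by scanning all requests in order, and granting each one that fits in the unused capacity. The unused capacity never grows, so a user who is refused once is refused thereafter.

For the instance \eqref{eq:drf} we call this \emph{completed DRF}. It repeatedly serves the user with the least dominant share among those whose tasks fit. At the end no task fits, so the task counts are Pareto efficient.

\subsection{Computing the Completed Allocation}

Let $\kappa$ be the smaller of $n$ and the number of distinct pairs $(j,d_{ij})$ with $d_{ij}>0$.

\begin{theorem}
\label{thm:completed}
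On the word RAM of Section \ref{complexity}, the completed outcome of a filling instance can be computed in $\OO(\kappa mn)$ time, and hence in $\OO(mn^2)$ time.
\end{theorem}

\begin{proof}
Proceed in rounds. In each round, run XPDRF and grant the prefix it finds. Subtract the size of the prefix from $r$, and increase each $\ell_i$ by the number of tasks just granted to $i$. Then delete every user who has no request left, or for whom $d_i\not\leq r$. The scan would refuse all remaining requests of the deleted users, so the rounds reproduce it.

Unless a round grants all remaining requests, it ends at a request of some user $v$ with $d_{vj}>r_j$ for some $j$, where $r$ is the updated capacity. It then deletes $v$ and every user with $d_{ij}=d_{vj}$. There are therefore at most $\kappa+1$ rounds, each taking $\OO(mn)$ time.
\end{proof}

With $s_i=ds_i$, $\ell_i=1$ and $u_i=1+\max_j r_j$, the scan serves a user minimising $(g_i+1)ds_i$ among those whose tasks fit. This choice minimises the largest dominant share after the step. Theorem \ref{thm:completed} thus also computes the Sequential Min-max allocation of \cite{parkes}, for this way of resolving its ties.

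\subsection{A Reduction from Orthogonal Vectors}

An instance of Orthogonal Vectors (OV) consists of two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ of $\nu$ vectors each. The question is whether some $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ have inner product zero. We assume $D\geq2$.

\begin{theorem}
\label{thm:ov}
Fix $0<\varepsilon<1$. In time $\nu D^{\OO(1)}$, an OV instance can be transformed into a DRF instance with one resource, $3\nu+1$ users, and integers of $\OO(D\log D)$ bits, with the following property. Let $r$ be the capacity, and let $g_0$ be the number of tasks that completed DRF gives to a designated user, under any priority order. Then any estimate of $g_0$ with additive error at most $r^{1-\varepsilon}$ decides the OV instance.
\end{theorem}

Consequently, for $0<\gamma\leq1$, an algorithm producing such estimates in time $n^{2-\gamma}(\log r)^{\OO(1)}$ would solve OV in time $\nu^{2-\gamma}D^{\OO(1)}$. The reduction is unconditional, and we do not claim a lower bound from it. The customary argument for the hardness of OV rests on the Strong Exponential Time Hypothesis \cite{williams}, which is reported to have been refuted \cite{unpredictability}.

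\begin{proof}
We use the standard encoding of sets by products of primes. Let $\pi_1,\dots,\pi_D$ be the first $D$ primes and $P$ their product. Put
\[
e_\alpha=\prod_{l:\,\alpha_l=1}\pi_l,\qquad c_\beta=\prod_{l:\,\beta_l=0}\pi_l .
\]
Then $\alpha$ and $\beta$ are orthogonal if and only if $e_\alpha$ divides $c_\beta$. Let $o_\beta$ be the number of vectors of $\mathcal A$ orthogonal to $\beta$.

\emph{Construction.} Set
\begin{gather*}
f=2\nu+1,\quad H=32f,\quad W=8fHP,\quad Y=PW^2,\\
Q=2YH,\quad \Lambda=8HPQ,\quad K=\Lambda^{\ceil{1/\varepsilon}} .
\end{gather*}
There are $f$ \emph{small} users. The designated user $0$ has demand $1$. For each $\alpha$ and each choice of sign, there is a user with demand $\floor{\theta}+1$, where
\[
\theta=\frac{HK}{H\pm1/e_\alpha},\qquad |\theta-K|\leq\frac{2K}{H}.
\]
In particular $\theta\geq K/2$, and every small demand is at most $2K$.

For each $\beta$ there is a \emph{large} user with demand $d_\beta$, defined by
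\begin{gather*}
\tau_\beta=(Y+c_\beta)HK,\qquad
\Delta_\beta=\bigl(W-fHc_\beta-\nu+\tfrac12\bigr)K,\\
q_\beta=\ceil{\tau_\beta/\Delta_\beta},\qquad
d_\beta=\floor{\tau_\beta/q_\beta},\qquad
t_\beta=q_\beta d_\beta .
\end{gather*}
The capacity is $r=r'+\sum_\beta t_\beta$, where $r'=(fYH+W)K$.

We have $WK/2\leq\Delta_\beta\leq WK$ and $\tau_\beta\leq QK$, so $q_\beta\leq Q$. Moreover,
\[
0\leq\Delta_\beta-\frac{\tau_\beta}{q_\beta}
\leq\frac{\Delta_\beta}{q_\beta}
\leq\frac{\Delta_\beta^2}{\tau_\beta}\leq\frac{K}{PH}.
\]
It follows that
\begin{equation}
\label{eq:large}
\tau_\beta-Q<t_\beta\leq\tau_\beta,\qquad
\Delta_\beta-K/8\leq d_\beta\leq\Delta_\beta .
\end{equation}

With one resource, dominant shares are proportional to demands. We may therefore give request $(i,k)$ the level $kd_i$, for all $k\geq0$. We call $(\beta,q_\beta)$ the \emph{test} of $\beta$. Its level is $t_\beta$, and the earlier requests of the same user have total size $t_\beta$.

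\emph{Small requests before a test.} Let $S_\beta$ be the total size of the requests of small users that precede the test of $\beta$. We claim that
\begin{equation}
\label{eq:small}
\bigl|S_\beta-f\tau_\beta-(\nu-o_\beta)K\bigr|\leq K/8 .
\end{equation}
Consider one of the two users of $\alpha$, with demand $d=\floor{\theta}+1$. Put
\[
y=\frac{\tau_\beta}{\theta}=(Y+c_\beta)H\pm\frac{Y+c_\beta}{e_\alpha},
\qquad k=\ceil{y}\leq2Q .
\]
Then $kd>k\theta\geq\tau_\beta\geq t_\beta$. Since $y$ is a multiple of $1/e_\alpha$, we also have $k-1\leq y-1/P$, and so
\[
(k-1)d\leq\tau_\beta-\frac{K}{2P}+2Q<\tau_\beta-Q<t_\beta .
\]
Exactly $k$ of her requests therefore precede the test. Writing $\varphi=k-y\in[0,1)$, we obtain
\[
|kd-\tau_\beta-\varphi K|\leq k(d-\theta)+\varphi|\theta-K|\leq\frac{3K}{H}.
\]
The two values of $\varphi$ belonging to $\alpha$ sum to $0$ if $e_\alpha$ divides $Y+c_\beta$, and to $1$ otherwise. As $e_\alpha$ divides $Y$, the first case occurs exactly when $\alpha$ is orthogonal to $\beta$.

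User $0$ contributes $t_\beta$ or $t_\beta+1$, which is within $Q\leq3K/H$ of $\tau_\beta$. The total error is at most $3fK/H<K/8$, proving \eqref{eq:small}.

\emph{The result of a test.} Put $\tau=(Y+P)HK$. All tests have levels in $(YHK-Q,\tau]$. By \eqref{eq:large}, $d_\beta\geq WK/4>PHK+Q$. Hence every request $(\beta,k)$ with $k<q_\beta$ precedes every test. These requests have total size $\sum_\beta t_\beta$.

The requests of small users with level at most $\tau$ have total size at most $f(\tau+2K)\leq r'$. So, as long as no test has been granted, no request in either of these two groups is refused. If the test of $\beta$ is reached in this situation, the unused capacity is $r'-S_\beta$. Since
\[
r'-f\tau_\beta-\nu K=\Delta_\beta-K/2,
\]
inequalities \eqref{eq:large} and \eqref{eq:small} give
\[
\bigl(o_\beta-\tfrac58\bigr)K\leq r'-S_\beta-d_\beta\leq\bigl(o_\beta-\tfrac14\bigr)K .
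\]
The test is thus granted if and only if $o_\beta\geq1$. In that case at most $\nu K$ units remain afterwards.

\emph{The gap.} If an orthogonal pair exists, the first test with $o_\beta\geq1$ is granted. User $0$ then holds at most $\tau+1$ tasks, and so
\[
g_0\leq\tau+1+\nu K\leq(Y+2P)HK .
\]
If there is no orthogonal pair, all tests are refused, and the large users consume $\sum_\beta t_\beta$. Let $t$ be the level of the first refused request of a small user. At that moment each small user has consumed at most $t+2K$, and fewer than $2K$ units are unused. Thus $r'<f(t+2K)+2K$. All requests of user $0$ below level $t$ have been granted, so
\[
g_0\geq t>r'/f-3K\geq(Y+7P)HK .
\]

The two cases differ by at least $5PHK>2K$. Finally, $r\leq fQK\leq\Lambda K$, and the choice of $K$ gives $r^{1-\varepsilon}\leq K$. The estimate therefore separates the cases. Since $\nu\leq2^D$ and $\log P=\OO(D\log D)$, all numbers have $\OO(D\log D)$ bits, and each user is constructed in time polynomial in $D$.
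\end{proof}

\section{Discussion}
\label{discussion}

\subsection{Weighting Policies and Task Limits}

Theorems \ref{thm:exact}--\ref{thm:completed} require no relation between the steps and the demands. Positive rational weights are covered by $s_i=ds_i/w_i$, or by $s_i=\max_j d_{ij}/(w_{ij}r_j)$ when they depend on the resource. A user who wants at most $B_i\geq1$ tasks has $u_i=B_i-1$. If some tasks are already running and cannot be stopped, we take $\ell_i$ to be the number held by user $i$, keep the original steps, and let $r$ be the free capacity. The running times are unchanged, provided that the additional numbers fit in a word.

\subsection{Arrivals and Departures}

The exact Rollback scheduler of \cite{ddrf} settles at the static DRF allocation of the current users. Its work between events is bounded there by $\OO((m+\log n)\sum_j r_j)$. XPDRF computes the same target counts in $\OO(mn)$ time per event. The cost of actually starting and stopping tasks is separate.

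\subsection{Limitations}

Our results are worst-case bounds, and we report no experiments. XPDRF makes more passes over the data than PDRF, so PDRF may remain faster by a constant factor. The linear bound concerns the rule that stops at the first refusal, and it uses bit operations to maintain the queue of scales.

\section{Conclusion}
\label{conclusion}

For integer inputs on a word RAM, the DRF allocation of indivisible tasks can be computed exactly in time proportional to the number of demand entries. The error in \eqref{eq:old} is therefore not a necessary price of linear time. It disappears when the linear approximation of PDRF is withdrawn one user at a time, and only when a comparison requires it.

Two questions remain open. The first is whether the $n\log n$ term can be avoided without bit operations. The second is whether completed DRF can be computed in near-linear time when all input numbers are polynomially bounded in $n$. The reduction of Theorem \ref{thm:ov} does not address that case, since it uses longer numbers once $D\geq\log\nu$.

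\end{document}
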